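\documentclass[reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{theorem}{section}
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title[Individual roots under the heat flow]{The motion of individual roots of deterministic polynomials under the heat flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the paths traced by the roots of a polynomial of degree $N$ under the heat flow $\exp(\frac{\tau}{2N}\frac{d^2}{dz^2})$. For every polynomial, as time runs along the segment from $0$ to $\tau$, we show that the average length of these paths is at most $C\sqrt{|\tau|}$, where $C$ is an absolute constant.

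We then consider any sequence of polynomials whose root distributions converge to a compactly supported measure with an $L$-Lipschitz Cauchy transform $m_0$. Along each fixed segment from $0$ in the disk $|\tau|\le 1/L$, we prove that all but $o(N)$ of the roots stay close to the straight lines $z_j(0)-\tau m_0(z_j(0))$, and that their velocities are close in $L^1$ to the velocities of those lines. The straight-line motion was predicted by Hall and Ho. It strengthens the push-forward part of their heat flow conjecture, which was recently proved by Hall and Vu. No randomness or separation of the roots is assumed. We also give an error bound for $|\tau|<1/L$ and a small-time version for the multiplicative heat flow.

The main tool is an entropy inequality for meromorphic solutions of the complex Burgers equation.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Heat flow and the paths of the roots\label{paths.sec}}

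For a polynomial $p$ of degree $N$ and a complex number $\tau$, the \textbf{heat flow} of $p$ is
\[
p_\tau(z)=\exp\left(\frac{\tau}{2N}\frac{d^2}{dz^2}\right)p(z)
=\sum_{k\le N/2}\frac{1}{k!}\left(\frac{\tau}{2N}\right)^k p^{(2k)}(z).
\]
This polynomial has the same degree and leading coefficient as $p$. As long as its roots are distinct, they satisfy
\begin{equation}
\frac{dz_j}{d\tau}=-\frac1N\sum_{k\ne j}\frac{1}{z_j-z_k}. \label{ode}
\end{equation}
The interaction in (\ref{ode}) is singular, and it is attractive in some directions and repulsive in others. Roots can therefore move very fast and can collide.

Collisions occur only at isolated times. Indeed, outside a discrete set of times, the distinct roots are locally holomorphic in $\tau$ and have constant multiplicities. At such a root of multiplicity $k\ge2$, the function $\partial_z^2p_\tau$ would vanish to order exactly $k-2$ and $\partial_\tau p_\tau$ to order at least $k-1$, contradicting the heat equation.

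\begin{definition}
A \textbf{time path} is a continuous map $\tau:[0,1]\to\C$, with $\tau(0)=0$, that is affine and nonconstant on each interval of some finite partition of $[0,1]$. \textbf{Root trajectories} of $p$ along this path are continuous functions $z_1(t),\ldots,z_N(t)$ that list the roots of $p_{\tau(t)}$ with multiplicity.
\end{definition}

The basic example of a time path is a segment starting at $0$. By the Puiseux expansion, root trajectories exist, are absolutely continuous, and are smooth outside a finite set of times. There are several ways to continue them through a collision, and our results hold for every choice. A dot will denote the derivative in $t$.

\subsection{The heat flow conjecture and earlier work}

A sequence $p^N$ of polynomials of degree $N$ has \textbf{limiting root distribution} $\mu_0$ if the measures $\frac1N\sum_j\delta_{z_j}$ formed from the roots converge weakly to $\mu_0$. For a compactly supported probability measure $\mu_0$, we write
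\[
S_0(z)=\int\log|z-w|^2\,d\mu_0(w),\qquad m_0(z)=\int\frac{d\mu_0(w)}{z-w}
\]
for the log potential and the Cauchy transform, and we define the \textbf{transport map} by $T_\tau(z)=z-\tau m_0(z)$.

Hall and Ho \cite[Conjecture 1.4]{HH} conjectured that if $m_0$ is Lipschitz and $\tau$ is small, then $p^N_\tau$ has the limiting root distribution
\begin{equation}
\mu_\tau=(T_\tau)_*\mu_0. \label{push}
\end{equation}
As evidence, they proved a deformation theorem for second moments of characteristic polynomials \cite[Theorem 2.7]{HH} and showed that the holomorphic moments evolve as predicted \cite[Theorem 5.1]{HH}. Cases of the conjecture were then established by Hall, Ho, Jalowy, and Kabluchko \cite{HHJK2} for independent coefficients, by Assiotis \cite{Assiotis} for Gaussian matrices, by Jalowy \cite{Jalowy} for independent roots, and by Vu \cite{Vu} for elliptic initial distributions.

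The strongest result is due to Hall and Vu \cite[Theorem 1.5]{HV}: if $m_0$ has Lipschitz constant $L$, then (\ref{push}) holds for $|\tau|<1/L$ and for every sequence with limiting root distribution $\mu_0$. They also prove that a limit exists at all later times, and they report that a proof of the conjecture is claimed in \cite{Chandler}.

Hall and Ho also made a finer prediction \cite[Section 1.3 and Idea 3.3]{HH}, namely that most \emph{individual} roots satisfy
\begin{equation}
z_j(\tau)\approx z_j(0)-\tau m_0(z_j(0)). \label{lines}
\end{equation}
Both \cite{HH} and \cite[Remark 1.8]{HV} point out that (\ref{lines}) is not a consequence of (\ref{push}). The roots could, for example, circulate inside the support without changing their distribution. The heuristic argument for (\ref{lines}) in \cite{HH} requires the roots to remain about $N^{-1/2}$ apart, and a general sequence need not have this property even at time zero.

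The closest rigorous result that we know of in the literature is \cite[Theorem 1.3]{HHJK1}, which concerns individual zeros of the Gaussian analytic function. There are also general bounds for the variation of the roots of a smooth curve of polynomials, due to Parusi\'nski and Rainer \cite{PR}, but their constants depend on the degree.

\subsection{The main results}

We prove (\ref{lines}) under the hypotheses of the heat flow conjecture, with control of the velocities as well as the positions. Given a time path and root trajectories, put
\begin{equation}
\mathcal D_j=\int_0^1\left|\dot z_j(t)+\dot\tau(t)\,m_0(z_j(0))\right|dt. \label{dev}
\end{equation}
Thus $\mathcal D_j$ is the total variation of the error $z_j(t)-T_{\tau(t)}(z_j(0))$.

\begin{theorem}[Straight-line motion]\label{main.thm}
Let $p^N$ be polynomials of degree $N$ with a compactly supported limiting root distribution $\mu_0$, and suppose that $m_0$ is Lipschitz with constant $L$. Fix a time path such that $|\tau(t)|<1/L$ for $0\le t<1$. Then, for any choice of root trajectories,
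\[
\lim_{N\to\infty}\frac1N\sum_{j=1}^N\min(1,\mathcal D_j)=0.
\]
In particular, for each $\varepsilon>0$, all but $o(N)$ of the trajectories satisfy
\[
\max_{0\le t\le1}\left|z_j(t)-z_j(0)+\tau(t)m_0(z_j(0))\right|\le\varepsilon.
\]
\end{theorem}

The theorem implies (\ref{push}) throughout the range obtained in \cite{HV}, and its proof does not assume (\ref{push}). The path may end on the circle $|\tau|=1/L$. For a closed path, the theorem says that the monodromy moves most roots by only a small distance.

\begin{example}[Circular to semicircular]
If $\mu_0$ is uniform on the unit disk, then $m_0(z)=\bar z$ in the disk, $m_0(z)=1/z$ outside it, and $L=1$. Take $\tau(t)=-t$. Then all but $o(N)$ of the roots stay within $\varepsilon$ of
\[
z_j(0)+t\overline{z_j(0)},\qquad 0\le t\le 1,
\]
and so end near $2\Re z_j(0)$. This applies to the lattice of roots in \cite[Figure 1]{HH}. By the circular law \cite{TV}, it also applies almost surely to the characteristic polynomial of $X/\sqrt N$, where the entries of $X$ are independent copies of any fixed random variable with mean $0$ and variance $1$.
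\end{example}

The estimate behind Theorem \ref{main.thm} also gives a result that needs no assumption on the roots or on the time.

\begin{theorem}[Length of the trajectories]\label{length.thm}
There is an absolute constant $C$ such that, for every polynomial of degree $N\ge1$ and every $\tau\ne0$, the root trajectories along the segment from $0$ to $\tau$ satisfy
\[
\frac1N\sum_{j=1}^N\int_0^1|\dot z_j(t)|\,dt\le C\sqrt{|\tau|}.
\]
\end{theorem}

The bound is sharp up to the value of $C$. For $p(z)=z^N$, the roots of $p_\tau$ are rescaled zeros of a Hermite polynomial, and the semicircle law shows that the left-hand side tends to $\frac{8}{3\pi}\sqrt{|\tau|}$.

We next give a quantitative form of Theorem \ref{main.thm}. We write $D(a,r)$ for the open disk with center $a$ and radius $r$, and $D_r=D(0,r)$.

\begin{definition}\label{close.def}
A function $u$ is \textbf{$\rho$-close} to a function $S$ on a set $E\subset\C$ if
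\begin{enumerate}
\item $u\le S+\rho^2$ on all of $\C$, and
\item for each $a\in E$ there is a point $z$ with $|z-a|\le\rho$ and $u(z)\ge S(z)-\rho^2$.
\end{enumerate}
\end{definition}

\begin{theorem}[Error bound]\label{rate.thm}
Let $\mu_0$ be a compactly supported probability measure with an $L$-Lipschitz Cauchy transform. Fix $R>0$ and a time path lying in the open disk $|\tau|<1/L$. Suppose that $p$ has degree $N$, that $\rho\ge N^{-1/2}$, and that $\frac1N\log|p|^2$ is $\rho$-close to $S_0$ on $\overline{D}_{R+1}$. Then
\begin{equation}
\frac1N\sum_{j:\,|z_j(0)|\le R}\min(1,\mathcal D_j)\le C\rho, \label{rate}
\end{equation}
where $C$ depends only on $L$, $R$, and the path.
\end{theorem}

A version of Theorem \ref{main.thm} for the multiplicative heat flow, which is not treated in \cite{HV}, appears as Theorem \ref{mult.thm}.

\begin{remark}
Theorem \ref{main.thm} allows $o(N)$ exceptional roots, as does the prediction in \cite{HH}. For $|\tau|>1/L$ we obtain only the length bound. The constants are not explicit, because one step of the proof uses compactness.
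\end{remark}

\subsection{Outline of the proofs}

If $F$ solves the heat equation, then $f=F'/F$ solves the viscous Burgers equation, and the zeros of $F$ are the poles of $f$. (See \cite{PS} for this correspondence in the complex-valued setting.) In Section \ref{entropy.sec} we construct a function $\Phi$, homogeneous of degree one, such that the time derivative of $\int\Phi(f)\,dA$ dominates the sum of the speeds of the poles, up to cutoff errors. Here $dA$ is area measure. Section \ref{dynamics.sec} deduces a local length estimate and Theorem \ref{length.thm}. In Section \ref{pde.sec} we apply the local estimate in small disks moving along the predicted lines. The same argument handles the multiplicative case in Section \ref{mult.sec}.

Several ideas are borrowed. Entropy identities are a standard tool for conservation laws \cite{Kruzhkov}. Our $\Phi$ is modeled on $|\Re\xi|-|\Im\xi|$, for which monotonicity reflects Sturm's theorem on the zeros of real solutions of the heat equation. The rescaling argument in Section \ref{coerciveProof.sec} is in the spirit of \cite{Zalcman}. Lemma \ref{compare.lem} uses the usual comparison argument for Hamilton--Jacobi equations \cite{CL}. The idea of recovering a lower bound for the potential from a family of conserved suprema, used in Lemma \ref{propagate.lem}, appears with Gaussian weights in \cite{Assiotis} and \cite[Section 2]{HV}. The principal new step is Proposition \ref{coercive.prop}.

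\section{A conservation law perspective\label{entropy.sec}}

Fix a smooth radial function $\phi$ with $0\le\phi\le1$ that equals $1$ on $\overline D_{1/2}$ and has compact support in $D_1$. Put $\chi=\phi^4$, so that $|\nabla\chi|\le C\chi^{3/4}$. In this section and the next, $c$ and $C$ denote positive absolute constants, and dependence on a parameter is shown by a subscript. For functions of $z$, a prime denotes $\partial/\partial z$.

\subsection{The entropy identity}

Let $F\not\equiv0$ be an entire function of $(z,t)$ satisfying
\begin{equation}
\partial_tF=\tfrac12F''. \label{heat}
\end{equation}
Then $F(\cdot,t)\not\equiv0$ for every $t$, and $f=F'/F$ satisfies
\[
\partial_tf=J',\qquad J:=\tfrac12(f^2+f').
\]
At a simple zero $z_j$ of $F$, we write
\[
h_j(z)=f(z)-\frac1{z-z_j},\qquad v_j=h_j(z_j),\qquad \chi_j=\chi(z_j).
\]
Then $J$ has at most a simple pole at $z_j$, with residue $v_j$, and $\dot z_j=-v_j$. We use the notation $J$, $h_j$, $v_j$, $\chi_j$ for any meromorphic function $f$ on $D_2$ whose poles are simple with residue $1$.

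A \textbf{weight} is a smooth, nonnegative, $\pi/2$-periodic function $\kappa$ that is supported within distance $\pi/8$ of the multiples of $\pi/2$. With $\theta=\arg f$, we define the \textbf{entropy production} by
\begin{equation}
\Pi=\frac{\kappa(\theta)}{\cos2\theta}\,|f|\,\Im(f')\,\Im\left(\frac{f'}{f^2}\right),
\qquad \mathcal P_\kappa[f]=\mathrm{p.v.}\int\chi\,\Pi\,dA. \label{production}
\end{equation}
(If $f\equiv0$, we put $\Pi=0$, and everything below is trivial.)

The function $\Pi$ is integrable near the zeros of $f$. Near a pole, put $w=z-z_j$. Then $f'/f^2=-1+2v_jw+O(|w|^2)$, so $\Pi$ is the sum of an odd function of $w$, homogeneous of degree $-2$, and a term $O(1/|w|)$. The principal value, obtained by deleting the disks $|w|<\varepsilon$, therefore exists. We may instead delete the sets $|f|>1/\varepsilon$, which differ from those disks by area $O(\varepsilon^3)$.

\begin{proposition}\label{identity.prop}
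For each weight $\kappa$ there is a Lipschitz function $\Phi:\C\to\R$, positively homogeneous of degree one, with the following property. If $F$ solves (\ref{heat}), then
\[
I(t)=\int\chi\,\Phi(f)\,dA
\]
is differentiable at each real time at which the zeros of $F$ in $D_2$ are simple, and at such times
\[
\left|\dot I(t)-\mathcal P_\kappa[f]\right|\le C_\kappa\int|\nabla\chi|\,|J|\,dA.
\]
\end{proposition}

\begin{proof}
The function $k(\theta)=-2\kappa(\theta)/\cos2\theta$ is smooth and has only even Fourier modes. We can therefore solve
\[
a+\frac{d^2a}{d\theta^2}=k,\qquad 2b-i\frac{db}{d\theta}=-\frac12e^{i\theta}k,
\]
where $a$ is smooth and real with only even modes, and $b$ is smooth with only odd modes. For $\xi=se^{i\theta}$, set $\Phi(\xi)=s\,a(\theta)$ and $Q(\xi)=s^2b(\theta)$. Then $\Phi$ is even and $Q$ is odd. Using $\partial_\xi=\frac12e^{-i\theta}(\partial_s-\frac is\partial_\theta)$, we find
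\[
Q_\xi=\xi^2\Phi_{\xi\xi}=-\tfrac14s\,k(\theta).
\]

Define the flux
\[
W=2\Phi_\xi(f)J-2Q(f)\,\overline{J/f^2},
\]
which satisfies $|W|\le C_\kappa|J|$. Away from the zeros and poles of $f$,
\begin{align*}
\partial_zW&=2\Phi_\xi(f)J'+2Q_\xi(f)f'\left(J/f^2-\overline{J/f^2}\right)\\
&=2\Phi_\xi(f)J'-\tfrac i2k(\theta)|f|\,f'\,\Im(f'/f^2).
\end{align*}
Since $\partial_t\Phi(f)=2\Re(\Phi_\xi(f)J')$, taking real parts gives
\begin{equation}
\partial_t\Phi(f)=\Re\partial_zW+\Pi. \label{pointwise}
\end{equation}

We next check that $\dot I=\mathrm{p.v.}\int\chi\,\partial_t\Phi(f)\,dA$. Split $\chi$ into a smooth piece that vanishes near the poles and smooth pieces $\chi^{(j)}$ supported near the individual poles. For the first piece we may differentiate under the integral, because $\Phi$ is Lipschitz and is smooth away from $0$. For $\chi^{(j)}$ we may do the same after substituting $w=z-z_j(t)$, because $f-1/w$ is then smooth in $(w,t)$. The result is
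\[
\lim_{\varepsilon\to0}\int_{|w|>\varepsilon}\left(\chi^{(j)}\partial_t\Phi(f)+\dot z_j\cdot\nabla\big(\chi^{(j)}\Phi(f)\big)\right)dA.
\]
By the divergence theorem, the second term is an integral over $|w|=\varepsilon$. There $\chi^{(j)}\Phi(f)=\chi_j\Phi(1/w)+O(1)$. The leading term is even in $w$ and the normal vector is odd, so this integral is $O(\varepsilon)$.

Finally, we insert (\ref{pointwise}) and integrate by parts. Near a pole,
\[
W=2\Phi_\xi(1/w)\,v_j/w-2Q(1/w)\,\overline{v_jw}+O(1).
\]
The displayed terms are again even and homogeneous of degree $-1$, so the boundary integrals tend to zero. Near a zero of $f$, the function $W$ is bounded. Hence $\dot I=\mathcal P_\kappa[f]-\Re\int(\partial_z\chi)W\,dA$.
\end{proof}

\subsection{A lower bound for the entropy production}

The next result concerns a single meromorphic function, and time plays no role in it.

\begin{definition}
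Let $K\ge1$. A function $f$ is \textbf{$K$-admissible} if
\[
f(z)=\sum_j\frac1{z-z_j}+g(z),
\]
where the $z_j$ are at most $K$ distinct points of $D_2$, the function $g$ is holomorphic in $D_2$, and $|g|,|g'|,|g''|\le K$ on $D_{3/2}$.
\end{definition}

\begin{proposition}\label{coercive.prop}
There is a weight $\kappa$ such that, for every $K\geq 1$ and every $K$-admissible $f$,
\[
\sum_j\chi_j|v_j|\le C\,\mathcal P_\kappa[f]+CK^2.
\]
\end{proposition}

To describe the weight, fix a smooth probability density $\omega$ that is supported in $[-1,1]$ and positive on $[-\frac12,\frac12]$. For $0<\eta<\pi/8$, let $\kappa_\eta$ be the $\pi/2$-periodic extension of $\eta^{-1}\omega(\theta/\eta)$. Put $\alpha=\arg(f'/f^2)$ and define two positive measures on the $z$-plane by
\[
d\nu_\eta=\kappa_\eta(\theta)\frac{|f'|^2}{|f|}\,dA,\qquad dG_\eta=\sin^2\alpha\,d\nu_\eta.
\]
Wherever $f=se^{i\theta}$ can be used as a coordinate, $d\nu_\eta=\kappa_\eta(\theta)\,ds\,d\theta$. Since $\arg f'=\alpha+2\theta$, the production for the weight $\kappa_\eta$ is
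\begin{equation}
\Pi\,dA=dG_\eta+\tan2\theta\,\sin\alpha\cos\alpha\,d\nu_\eta. \label{split}
\end{equation}

The first term in (\ref{split}) is a gain. The second has no definite sign, but $|\tan2\theta|\le C\eta$ wherever $\kappa_\eta\ne0$. In suitable units, the second term will cost at most $\eta^{3/2}$ per pole. A pole whose surroundings resemble an evenly spaced horizontal or vertical row of poles will gain at least $\eta/\log^2(1/\eta)$. The other poles will be handled by adding a large multiple of a much narrower weight.

\subsection{Proof of Proposition \ref{coercive.prop}\label{coerciveProof.sec}}

Let $f$ be $K$-admissible. We attach to each pole an inverse length scale $\Lambda_j$ and a number $E_j$ that measures crowding:
\begin{align*}
\Lambda_j&=\max\Big\{K,\ |h_j(z_j)|,\ |h_j'(z_j)|^{1/2},\ \max_{k\ne j}|z_j-z_k|^{-1}\Big\},\\
E_j&=\sum_{k\ne j}\big(\Lambda_j|z_j-z_k|\big)^{-3}.
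\end{align*}
A maximum over the empty set is taken to be $0$. We will bound $\Sigma=\sum_j\chi_j\Lambda_j$, which is at least $\sum_j\chi_j|v_j|$. The proof uses four lemmas, the first of which says that $E_j$ is bounded on average.

\begin{lemma}\label{packing.lem}
There is an absolute constant $C_0$ such that
\[
\sum_j\chi_j\Lambda_jE_j\le C_0(\Sigma+K^2).
\]
\end{lemma}

\begin{proof}
A pole with $\Lambda_j\le\lambda$ is at distance at least $1/\lambda$ from every other pole. Comparison with an area integral therefore gives, for every $k$ and $\lambda$,
\begin{equation}
\sum_{j\ne k:\ \Lambda_j\le\lambda}|z_j-z_k|^{-3}\le C\lambda^3. \label{packing}
\end{equation}
We must estimate the sum of $\chi_j\Lambda_j^{-2}|z_j-z_k|^{-3}$ over pairs $j\ne k$. By (\ref{packing}), with the roles of $j$ and $k$ exchanged, the pairs with $\Lambda_k\le\Lambda_j$ contribute at most $C\Sigma$.

For the other pairs we use $\chi_j\le\chi_k+C|z_j-z_k|$. The second term contributes at most $C$ for each pair, hence at most $CK^2$. For the first term, fix $k$ and group the indices $j$ according to $\lambda/2<\Lambda_j\le\lambda$, where $\lambda=\Lambda_k,\Lambda_k/2,\ldots$. By (\ref{packing}), each group contributes at most $C\chi_k\lambda$, and these bounds add up to at most $C\chi_k\Lambda_k$.
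\end{proof}

The second lemma bounds the cost of the last term in (\ref{split}).

\begin{lemma}\label{loss.lem}
There is an absolute constant $\eta_0>0$ such that, for $0<\eta\le\eta_0$,
\[
\mathcal P_{\kappa_\eta}[f]\ge\frac12\int\chi\,dG_\eta-C\eta^{3/2}\Sigma-CK^2.
\]
\end{lemma}

\begin{proof}
For $z_j\in D_1$, put $\Gamma_j=\Lambda_j(1+E_j)$. The disks $D(z_j,1/(2\Gamma_j))$ are disjoint and lie in $D_{3/2}$. On the $j$th disk,
\[
|h_j''|\le16\Lambda_j^3E_j+K\le17\Gamma_j^3,
\]
so Taylor's formula gives $|h_j|\le4\Gamma_j$. Introduce the variables
\[
w=\Gamma_j(z-z_j),\qquad \zeta=\frac{\Gamma_j}{f}=\frac{w}{1+w\,h_j/\Gamma_j}.
\]
By Cauchy's estimates and the inverse function theorem, there is an absolute constant $c_1>0$ such that $\zeta$ maps a neighborhood $U_j$ of $z_j$, contained in the $j$th disk, conformally onto $D_{c_1}$. Decreasing $c_1$, we may assume that $|dw/d\zeta-1|\le\frac12$ on $D_{c_1}$ and that the next two derivatives of $w(\zeta)$ are bounded there by $C$.

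Take $\eta\le\eta_0:=\min(c_1^2,1/4)$. Let $\psi_j=\chi(\zeta/\sqrt\eta)$ on $U_j$ and $\psi_j=0$ elsewhere, and put $\psi=1-\sum_j\psi_j$. Then $\chi\psi$ is smooth and nonnegative, and it vanishes near all the poles.

\textbf{Away from the poles.} We use
\[
|\tan2\theta\,\sin\alpha\cos\alpha|\le\tfrac12\sin^2\alpha+C\eta^2,
\]
so we need a bound for $\int\chi\psi\,d\nu_\eta$. The Lipschitz function
\[
\Psi(se^{i\theta})=\frac s4\int_0^{2\pi}|\sin(\theta-\beta)|\,\kappa_\eta(\beta)\,d\beta
\]
satisfies $0\le\Psi\le s$ and $\Delta\Psi=\kappa_\eta(\theta)/s$. Hence, away from the poles, $\nu_\eta$ is the distributional Laplacian of $\Psi(f)$. (There are no point masses at the zeros of $f$, since $\Psi(f)$ is Lipschitz there.)

Put $r_j=\sqrt\eta/\Gamma_j$. On the support of $\psi_j$ we have $|z-z_j|\le2r_j$, $|f|\le C/|z-z_j|$, and $|\Delta(\chi\psi_j)|\le C(\chi_jr_j^{-2}+r_j^{-1})$. Since $\int_{D_1}|f|\,dA\le CK$, we obtain
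\[
\int\chi\psi\,d\nu_\eta\le\int|\Delta(\chi\psi)|\,|f|\,dA\le CK+C\eta^{-1/2}\sum_j\chi_j\Gamma_j.
\]
Therefore
\begin{equation}
\int\chi\psi\,\Pi\,dA\ge\frac12\int\chi\psi\,dG_\eta-C\eta^{3/2}\sum_j\chi_j\Gamma_j-CK. \label{outer}
\end{equation}

\textbf{Near the poles.} On $U_j$ we use $f=se^{i\theta}$ as a coordinate. The function $\psi_j$ depends only on $s$ and vanishes for $s\le\Gamma_j/\sqrt\eta$. Since $f'/f^2=-d\zeta/dw$, we have $\sin\alpha\cos\alpha=l_j(\zeta)+O(|\zeta|^2)$, where $l_j$ is real-linear with norm at most $C$. Also $\chi=\chi_j+O(|\zeta|/\Gamma_j)$. Thus
\[
\chi\sin\alpha\cos\alpha=\chi_jl_j(\zeta)+O\big((\chi_j\Gamma_j^2+\Gamma_j)s^{-2}\big),
\]
with an absolute implied constant. The first term changes sign under $\theta\mapsto\theta+\pi$, while $\kappa_\eta(\theta)\tan2\theta$ does not, so it contributes nothing to the principal value. Integrating the remainder gives
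\begin{equation}
\mathrm{p.v.}\int\chi\psi_j\,\Pi\,dA\ge\int\chi\psi_j\,dG_\eta-C\eta^{3/2}(\chi_j\Gamma_j+1). \label{inner}
\end{equation}
We now add (\ref{outer}) to the inequalities (\ref{inner}) and apply Lemma \ref{packing.lem}.
\end{proof}

The third lemma identifies the functions for which $\sin\alpha$ vanishes whenever $f$ lies on a coordinate axis.

\begin{lemma}\label{rigid.lem}
Let $f$ be meromorphic on $\C$. Assume that its poles are simple with positive residues and that $0$ is a pole with residue $1$. Suppose that $f'(z)$ is real whenever $f(z)^2\in\R\setminus\{0\}$. Then $f(z)=1/z$, or $f(z)=\lambda\cot\lambda z$, or $f(z)=\lambda\coth\lambda z$, for some $\lambda>0$.
\end{lemma}

\begin{proof}
Near each of its points, the set $f^{-1}(\R\cup\{\infty\})$ consists of finitely many analytic arcs crossing at equal angles. Outside a discrete set, the tangent to such an arc is parallel to $1/f'$ and hence is horizontal. So there is only one arc through each point, and it is a horizontal segment. By the identity theorem, the whole horizontal line belongs to the set. The same reasoning applies to the imaginary axis, and we obtain
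\[
f^{-1}(\R\cup\{\infty\})=\R+iY,\qquad f^{-1}(i\R\cup\{\infty\})=X+i\R,
\]
where $X$ and $Y$ are closed discrete subsets of $\R$ containing $0$. The zeros and poles of $f$ are exactly the points of $X+iY$.

By Schwarz reflection in these lines, $f$ is odd and has the periods $2x$ and $2iy$ for all $x\in X$ and $y\in Y$. It cannot be doubly periodic, since its residues are positive. Thus $X=\{0\}$ or $Y=\{0\}$. The substitution $f(z)\mapsto if(iz)$ preserves the hypotheses and exchanges these two cases, so we assume that $Y=\{0\}$. Then $\Im f$ has constant sign in the upper half-plane, and the pole at $0$ shows that this sign is negative.

If $X=\{0\}$, then $1/f$ is entire, is real on $\R$, and preserves the upper half-plane. By the Herglotz representation it is linear, so $f=1/z$.

Otherwise, let $a$ be the least positive element of $X$. Oddness and periodicity give $X=a\mathbb Z$. Because the residues are positive, $f$ has a zero between any two real poles. So $a$ is a zero, and the poles are the points of $2a\mathbb Z$, each with residue $1$. In the upper half-plane, $f$ is a function of $e^{i\pi z/a}$ with values in a half-plane, and this function has a removable singularity at the origin. Hence $f$ is bounded as $\Im z\to\pm\infty$. With $\lambda=\pi/(2a)$, the function $f-\lambda\cot\lambda z$ is entire, bounded, and odd, so it vanishes.
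\end{proof}

The last lemma gives the gain near a pole, after rescaling so that $\Lambda_j=1$.

\begin{lemma}\label{gain.lem}
There are absolute constants $c_2,\eta_1>0$ such that, for every $A>0$ and $0<\eta\le\eta_1$, some integer $n\ge\max(3,\log(1/\eta))$ has the following property. Suppose that
\[
f(z)=\frac1z+h(z),\qquad h(z)=\sum_k\frac1{z-w_k}+g(z),
\]
where the sum is finite, $\sum_k|w_k|^{-3}\le A$, the function $g$ is holomorphic on $D_n$ with $|g''|\le1$, and
\begin{equation}
\max\big\{|h(0)|,\ |h'(0)|^{1/2},\ \max_k|w_k|^{-1}\big\}=1. \label{normalized}
\end{equation}
Then at least one of the following holds.
\begin{enumerate}
\item\label{row.point} $G_\eta\{z:\ |z|<\log(1/\eta),\ 1<|f(z)|<2\}\ge c_2\eta$.
\item\label{other.point} $G_\varepsilon\{z:\ |z|<n,\ 1/n<|f(z)|<n\}\ge1/n$ for all $0<\varepsilon\le1/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first choose $c_2$ and $\eta_1$ by examining $f(z)=\sqrt3\coth\sqrt3z$. Consider the values $\xi=se^{i\theta}$ with $|s-\sqrt3|\le\eta$ and $\eta/4\le\theta\le\eta/2$. They are taken at the points
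\[
z=\frac1{2\sqrt3}\log\frac{\xi+\sqrt3}{\xi-\sqrt3},
\]
where we use the principal logarithm. For small $\eta$, these points form a compact set $V$ on which $|z|<\log(1/\eta)$ and $1<|f|<2$. On $V$, the number $f'/f^2=3/\xi^2-1$ has modulus at most $C\eta$, and its imaginary part has modulus at least $c\eta$. So $\sin^2\alpha\ge c$ there. Since $\nu_\eta(V)\ge c\eta$, we can choose $c_2$ and $\eta_1$ so that $G_\eta(V)\ge2c_2\eta$ for $\eta\le\eta_1$. The substitution $f(z)\mapsto if(iz)$ gives the same conclusion for $\sqrt3\cot\sqrt3z$, with $V$ rotated.

Now fix $A$ and $\eta$. Suppose that for every large $n$ there is a function $f_n=1/z+h_n$ that satisfies the hypotheses but neither conclusion. For fixed $R$, at most $8AR^3$ of its points $w_k$ lie in $D_{2R}$, and all of them satisfy $|w_k|\ge1$. If we subtract the corresponding terms from $h_n$, the remainder has second derivative at most $16A+1$ on $D_R$, and its value and first derivative at $0$ are bounded independently of $n$.

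By Montel's theorem and a diagonal argument, we may pass to a subsequence along which the poles converge and $f_n\to f$ locally uniformly away from the poles of $f$. Here $f$ is meromorphic on $\C$ and has simple poles with positive integer residues. Its only pole in $D_1$ is $0$, with residue $1$. Since poles cannot cancel, (\ref{normalized}) also holds for $f$.

Suppose first that $f$ satisfies the hypothesis of Lemma \ref{rigid.lem}. Condition (\ref{normalized}) excludes $1/z$. For the other two functions in that lemma, the left-hand side of (\ref{normalized}) is $\max(\lambda/\sqrt3,\lambda/\pi)$, so $\lambda=\sqrt3$. Uniform convergence near $V$ then shows that $f_n$ satisfies Point \ref{row.point} for large $n$.

In the remaining case there is a point $z_0$ with $f(z_0)^2\in\R\setminus\{0\}$ and $f'(z_0)\notin\R$. On a small disk $U$ about $z_0$, and for all large $n$, the functions $|f_n|$, $1/|f_n|$, and $\sin^2\arg(f_n'/f_n^2)$ are bounded below by a fixed positive number. By Rouch\'e's theorem, $f_n(U)$ contains a fixed disk centered at $f(z_0)$. Because this center is a nonzero point of a coordinate axis, the integral of $\kappa_\varepsilon(\theta)\,ds\,d\theta$ over that disk is bounded below, uniformly for small $\varepsilon$. Thus $f_n$ satisfies Point \ref{other.point} for large $n$. In both cases we have a contradiction.
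\end{proof}

\begin{proof}[Proof of Proposition \ref{coercive.prop}]
Let $\eta\le\min(\eta_0,\eta_1)$, to be chosen at the end, and put $\ell=\log(1/\eta)$. Take $n$ from Lemma \ref{gain.lem} with $A=4C_0$. Call $j$ \emph{good} if
\[
E_j\le A\qquad\text{and}\qquad\chi_j\Lambda_j\ge BK.
\]
Here $B=B(n)\ge2$ is chosen so large that, for good $j$, the disk $D(z_j,n/\Lambda_j)$ lies in $D_{3/2}$ and $\chi\ge\chi_j/2$ on it. This is possible because the radius is at most $n\chi_j/B$. By Lemma \ref{packing.lem}, the indices that are not good contribute at most $\frac14(\Sigma+K^2)+BK^2$ to $\Sigma$.

For good $j$ we have $\Lambda_j>K$, so $z\mapsto\Lambda_j^{-1}f(z_j+z/\Lambda_j)$ satisfies the hypotheses of Lemma \ref{gain.lem}. Let $\Sigma_1$ be the sum of $\chi_j\Lambda_j$ over the good indices for which Point \ref{row.point} holds, and let $\Sigma_2$ be the sum over the other good indices. Then
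\begin{equation}
\Sigma_1+\Sigma_2\ge\tfrac34\Sigma-C_\eta K^2. \label{mostGood}
\end{equation}

The rescaling preserves $\theta$ and $\alpha$ and divides $G_\eta$ by $\Lambda_j$. So, for an index counted in $\Sigma_1$, the set
\[
\{z:\ |z-z_j|<\ell/\Lambda_j,\ \Lambda_j<|f(z)|<2\Lambda_j\}
\]
has $G_\eta$-measure at least $c_2\eta\Lambda_j$. If a point $z$ with $|f(z)|=s$ lies in this set, then $|z-z_j|<2\ell/s$, and $z_j$ is at distance at least $1/s$ from every other pole. Each point therefore lies in at most $C\ell^2$ of these sets, and
\[
\int\chi\,dG_\eta\ge c\,\eta\,\ell^{-2}\,\Sigma_1.
\]
For the sets in Point \ref{other.point}, the corresponding distances are $n^2/s$ and $1/(ns)$, so the overlap is at most $Cn^6$. Hence there is $M=M(n)\ge1$ such that
\[
M\int\chi\,dG_\varepsilon\ge\Sigma_2\qquad\text{for all }0<\varepsilon\le1/n.
\]

Choose $\varepsilon\le1/n$ with $M\varepsilon^{3/2}\le\eta^{3/2}$, and set $\kappa=\kappa_\eta+M\kappa_\varepsilon$. The production is linear in the weight. Applying Lemma \ref{loss.lem} to both terms and using (\ref{mostGood}), we find
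\[
\mathcal P_\kappa[f]\ge\left(\frac{c\,\eta}{\log^2(1/\eta)}-C\eta^{3/2}\right)\Sigma-C_\eta K^2.
\]
The constants $c$ and $C$ do not depend on $\eta$, and none of our choices depends on $f$ or $K$. We finish by fixing $\eta$ so small that the coefficient of $\Sigma$ is positive.
\end{proof}

\section{A dynamical systems perspective\label{dynamics.sec}}

In this section we integrate the entropy inequality in time to bound the distance traveled by the zeros.

\subsection{A local length estimate}

\begin{proposition}\label{local.prop}
Let $F\not\equiv0$ be an entire solution of (\ref{heat}). Suppose that $f(\cdot,t)$ is $K$-admissible for all but finitely many $t\in[0,t_1]$. Then
\[
\int_0^{t_1}\sum_j\chi(z_j)|\dot z_j|\,dt\le C\|f(\cdot,t_1)-f(\cdot,0)\|_{L^1(D_1)}+CK^2t_1.
\]
The norm on the right-hand side is at most $CK$.
\end{proposition}

\begin{proof}
Fix a time at which $f$ is admissible, and put
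\[
V=\sum_j\chi_j|v_j|,\qquad X=\int\chi^{3/4}|J|\,dA<\infty.
\]
The Cauchy--Pompeiu formula gives
\[
\chi(z)J(z)=\sum_j\frac{\chi_jv_j}{z-z_j}+\frac1\pi\int\frac{J(w)\,\partial_{\bar w}\chi(w)}{z-w}\,dA(w),
\]
so $\|\chi J\|_{L^{3/2}}\le C(V+X)$. On $D_1$ we also have
\[
|J|^{1/2}\le|f|+|f'|^{1/2}\le2\sum_j|z-z_j|^{-1}+2K.
\]
By the Cauchy--Schwarz inequality,
\[
X\le\left(\int|\chi J|^{3/2}dA\right)^{1/2}\left(\int_{D_1}|J|^{1/2}dA\right)^{1/2}\le C(V+X)^{3/4}K^{1/2}.
\]
Young's inequality now gives $X\le\delta V+C_\delta K^2$ for every $\delta>0$.

Take the weight from Proposition \ref{coercive.prop}, and take the corresponding $\Phi$ and $I$ from Proposition \ref{identity.prop}. These propositions give $V\le C\dot I+CX+CK^2$. Choosing $\delta$ small, we conclude that
\begin{equation}
V\le C_1\dot I+C_2K^2 \label{differential}
\end{equation}
for all but finitely many $t$, with absolute constants $C_1,C_2>0$.

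We have $\|f(\cdot,t)\|_{L^{3/2}(D_1)}\le CK$ at the admissible times, and hence at all times in $[0,t_1]$ by Fatou's lemma. Also $f(\cdot,s)\to f(\cdot,t)$ almost everywhere as $s\to t$. So $f$ is continuous in $t$ with values in $L^1(D_1)$, and $I$ is continuous. By (\ref{differential}), the function $C_1I(t)+C_2K^2t$ is nondecreasing, and $\int_0^{t_1}V\,dt$ is at most its increment. Since $|v_j|=|\dot z_j|$ and $\Phi$ is Lipschitz, the result follows.
\end{proof}

Admissibility can be checked from the growth of $F$.

\begin{corollary}\label{doubling.cor}
Let $F\not\equiv0$ be an entire solution of (\ref{heat}) whose zeros are simple for all but finitely many $t\in[0,t_1]$. Suppose that $K\ge1$ and
\[
\max_{|z|\le13}|F(z,t)|\le e^K\max_{|z|\le1}|F(z,t)|,\qquad0\le t\le t_1.
\]
Then at each time at most $CK$ zeros lie in $D_2$, and
\[
\int_0^{t_1}\sum_{j:\,|z_j|\le1/2}|\dot z_j|\,dt\le C(K+K^2t_1).
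\]
\end{corollary}

\begin{proof}
We use Landau's lemma \cite[Section 3.9, Lemma $\alpha$]{Titchmarsh}. It states that if $F$ is holomorphic and $|F|<e^M|F(a)|$ on $|z-a|\le r$, with $M>1$, then
\[
\left|\frac{F'(z)}{F(z)}-\sum_{|z_j-a|\le r/2}\frac1{z-z_j}\right|\le\frac{CM}r\qquad\text{for }|z-a|\le r/4.
\]
By Jensen's formula, the sum has at most $M/\log2$ terms. Take $M=K+1$ and $r=12$, and let $a$ be a point of $\overline D_1$ where $|F|$ is largest. Move the terms with $z_j\notin D_2$ into the holomorphic remainder and apply Cauchy's estimates. This shows that $f$ is $CK$-admissible whenever the zeros are simple, so Proposition \ref{local.prop} applies.
\end{proof}

\subsection{Proof of Theorem \ref{length.thm}}

After a rotation of the $z$-plane, we may assume that $\tau>0$. Lengths do not depend on the parameterization, so we work with $F(z,t)=p_{Nt}(z)$. This function solves (\ref{heat}), and $t$ runs from $0$ to $t_1=\tau/N$.

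For large $R$, all the roots stay in $D_{R/2}$. We apply Proposition \ref{local.prop} to $F(Rz,R^2t)$, with $K=N$ and $g=0$. In the original variables, it reads
\[
\frac1R\sum_j\int_0^{t_1}|\dot z_j|\,dt\le\frac CR\|f(\cdot,t_1)-f(\cdot,0)\|_{L^1(D_R)}+\frac{CN^2t_1}{R^2}.
\]
Multiplying by $R$ and letting $R\to\infty$, we see that it suffices to prove
\begin{equation}
\|f(\cdot,t_1)-f(\cdot,0)\|_{L^1(\C)}\le CN\sqrt\tau. \label{L1}
\end{equation}

For $r>0$, let $H(z)=(1-\chi(z/r))/z$. Then $\|H-1/z\|_{L^1}\le Cr$, and the real Hessian of $H$ has $L^1$ norm at most $C/r$. Let $dH$ denote the real differential. Since $\dot z_j=-\sum_{k\ne j}(z_j-z_k)^{-1}$, we have
\[
\frac d{dt}\sum_jH(z-z_j)=\sum_{j<k}\big(dH(z-z_j)-dH(z-z_k)\big)\left[\frac1{z_j-z_k}\right].
\]
As a function of $z$, each term has $L^1$ norm at most $C/r$. The left-hand side of (\ref{L1}) is thus at most $CNr+CN^2t_1/r$. Taking $r=\sqrt\tau$ completes the proof. \qed

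\section{A PDE perspective\label{pde.sec}}

We now verify the growth condition of Corollary \ref{doubling.cor} in disks moving along the predicted lines. To cover the multiplicative case as well, we work in a slightly larger setting. Let $S_0$ be any real $C^1$ function on $\C$ such that $m_0=\partial_zS_0$ is bounded and $L$-Lipschitz. The log potentials in our theorems are of this type, because a measure with a Lipschitz Cauchy transform has a bounded density.

Let $F_0(z)$ be either $p(z)$ or $e^{-Nz/2}p(e^z)$, where $p$ has degree $N$, and put
\[
F_\tau=\exp\left(\frac\tau{2N}\frac{d^2}{dz^2}\right)F_0,\qquad u_\tau=\frac1N\log|F_\tau|^2.
\]
In the second case, $e^{Nz/2}F_\tau(z)$ is a polynomial in $e^z$ whose nonzero coefficients stay nonzero. In both cases, the argument of Section \ref{paths.sec} shows that the zeros of $F_\tau$ are simple outside a discrete set of times.

\subsection{Comparison with the Hamilton--Jacobi equation}

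We recall the solution by characteristics from \cite[Section 4]{HH}. For $|\tau|<1/L$, the contraction principle shows that $T_\tau(z)=z-\tau m_0(z)$ is a homeomorphism of $\C$, with
\[
(1-|\tau|L)|z-w|\le|T_\tau(z)-T_\tau(w)|\le2|z-w|.
\]
Define $S_\tau$ and $m_\tau$ by
\[
S_\tau(T_\tau(z))=S_0(z)-\Re(\tau m_0(z)^2),\qquad m_\tau(T_\tau(z))=m_0(z).
\]
Almost everywhere in $(z,\tau)$, the differential of $S_0-\Re(\tau m_0^2)$ equals $2\Re(m_0\,dw)+\Re(m_0^2\,d\tau)$, where $w=T_\tau(z)$. The change of variables is locally bi-Lipschitz and the coefficients are continuous. Hence $S$ is jointly $C^1$, and
\begin{equation}
\partial_zS_\tau=m_\tau,\qquad\partial_\tau S_\tau=\tfrac12m_\tau^2, \label{HJ}
\end{equation}
where $\partial_z$ and $\partial_\tau$ are Wirtinger derivatives. The function $m_\tau$ is Lipschitz with constant $L_\tau=L/(1-|\tau|L)$.

Away from the zeros of $F_\tau$, the heat equation gives the corresponding identity
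\begin{equation}
\partial_\tau u=\frac12(\partial_zu)^2+\frac1{2N}\partial_z^2u, \label{viscous}
\end{equation}
as in \cite[Proposition 4.1]{HH}. The last term is unbounded, but it is small at a maximum of $u-S$.

\begin{lemma}\label{compare.lem}
If $u_0-S_0$ is bounded above and $|\tau|<1/L$, then
\[
\Big|\sup_\C(u_\tau-S_\tau)-\sup_\C(u_0-S_0)\Big|\le\frac{|\tau|L_\tau}N.
\]
\end{lemma}

\begin{proof}
We have $F_\sigma(z)=\mathbb E\{F_0(z+\sqrt{\sigma/N}\,X)\}$, where $X$ is a standard real Gaussian. Since $S_0$ is globally Lipschitz and $S_\sigma-S_0$ is bounded, this formula shows that $u_\sigma-S_\sigma$ is bounded above, uniformly for $|\sigma|\le|\tau|$.

Let $\sigma(t)$ be either $t\tau$ or $(1-t)\tau$. For $b>|\tau|L_\tau/N$ and $\delta>0$, the function
\[
U(z,t)=u_{\sigma(t)}(z)-S_{\sigma(t)}(z)-\delta\sqrt{1+|z|^2}-bt
\]
attains a finite maximum on $\C\times[0,1]$, say at $(z_*,t_*)$. Near this point $F\ne0$, so $u$ is smooth and is harmonic in $z$. At the maximum, $|\partial_zu-m_\sigma|\le\delta$. Comparing the first-order Taylor remainders of $u$ and of $S+\delta\sqrt{1+|z|^2}$ at $z_*$ gives
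\[
\Re\big(w^2\,\partial_z^2u(z_*)\big)+o(|w|^2)\le(L_\tau+\delta)|w|^2\qquad\text{as }w\to0.
\]
Hence $|\partial_z^2u(z_*)|\le L_\tau+\delta$. By (\ref{HJ}) and (\ref{viscous}),
\[
\partial_tU(z_*,t_*)\le|\tau|\left(\delta(2\|m_0\|_\infty+\delta)+\frac{L_\tau+\delta}N\right)-b.
\]
For small $\delta$ this is negative, which forces $t_*=0$. Letting $\delta\to0$, we conclude that $\sup(u-S)$ increases by at most $b$ between $\sigma(0)$ and $\sigma(1)$. The two choices of $\sigma$ give the lemma.
\end{proof}

\begin{lemma}\label{propagate.lem}
Fix $\beta<1$ and let $\rho\ge N^{-1/2}$. If $u_0$ is $\rho$-close to $S_0$ on $E$ and $|\tau|L\le\beta$, then $u_\tau$ is $C\rho$-close to $S_\tau$ on $T_\tau(E)$. Here $C\geq1$ depends only on $L$ and $\beta$.
\end{lemma}

\begin{proof}
Constants in this proof depend only on $L$ and $\beta$. Lemma \ref{compare.lem} gives
\begin{equation}
u_\tau\le S_\tau+C_3\rho^2\qquad\text{on }\C. \label{upper}
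\end{equation}
For the lower bound, fix $a\in E$. Let $r=B\rho$ with $B\ge2$, and put
\[
\hat S_0(z)=S_0(z)-\delta r^2\chi\big((z-a)/r\big).
\]
The Lipschitz constant of $\partial_z\hat S_0$ is at most $L+C\delta$, whatever the value of $r$. Fix $\delta>0$ so that $(L+C\delta)\beta/L<1$, and let $\hat S_\tau$ be the solution constructed from $\hat S_0$.

By hypothesis, $\sup(u_0-\hat S_0)\ge\delta r^2-\rho^2$. Lemma \ref{compare.lem}, applied to $\hat S$, gives $\sup(u_\tau-\hat S_\tau)\ge\delta r^2-C\rho^2$. If $B$ is large enough, there is therefore a point $z_*$ with
\[
u_\tau(z_*)>\hat S_\tau(z_*)+C_3\rho^2.
\]
The two sets of initial data agree outside $D(a,r)$. Hence $\hat S_\tau=S_\tau$ outside $T_\tau(D(a,r))$, and this set is contained in $D(T_\tau(a),2r)$. By (\ref{upper}), the point $z_*$ lies in the latter disk. Finally, $\hat S_\tau-S_\tau$ vanishes outside that disk and has a $C$-Lipschitz gradient, so it is bounded by $Cr^2$. Thus $u_\tau(z_*)\ge S_\tau(z_*)-C\rho^2$.
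\end{proof}

\subsection{Proof of Theorem \ref{rate.thm}}

The theorem is the polynomial case of the following result.

\begin{proposition}\label{general.prop}
In the setting of this section, fix $R>0$ and a time path in the disk $|\tau|<1/L$. Let $z_j(t)$ be at most $N$ absolutely continuous curves of zeros of $F_{\tau(t)}$, distinct for all but finitely many $t$, and define $\mathcal D_j$ by (\ref{dev}). If $\rho\ge N^{-1/2}$ and $u_0$ is $\rho$-close to $S_0$ on $\overline D_{R+1}$, then (\ref{rate}) holds, with $C$ depending only on $L$, $R$, and the path.
\end{proposition}

\begin{proof}
Let $\beta=L\max_t|\tau(t)|<1$, and let $r=C\rho$ be the radius supplied by Lemma \ref{propagate.lem}. We may assume that $r\le1$, since otherwise there is nothing to prove.

\textbf{Step 1: one moving disk.} Fix $a\in\overline D_{R+1}$, put $v=m_0(a)$, and define
\[
F^a(w,\tau)=F_\tau(a-\tau v+rw)\exp\left(-Nvrw+\tfrac12Nv^2\tau\right).
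\]
Direct differentiation gives $\partial_\tau F^a=\frac1{2Nr^2}\partial_w^2F^a$. Since $m_\tau(T_\tau(a))=v$, we have
\[
S_\tau(T_\tau(a)+rw)=S_\tau(T_\tau(a))+2\Re(vrw)+O(r^2),\qquad|w|\le13,
\]
uniformly along the path. Thus, up to a term that is independent of $w$,
\[
\frac1N\log|F^a(w,\tau)|^2=(u_\tau-S_\tau)(T_\tau(a)+rw)+O(r^2).
\]
By Lemma \ref{propagate.lem}, the first term on the right is at most $r^2$ everywhere and is at least $-r^2$ at some point with $|w|\le1$. So $F^a$ satisfies the growth condition of Corollary \ref{doubling.cor} with $K=CNr^2$.

On each segment of the path, a rotation of $w$ and an affine change of time turn the equation for $F^a$ into (\ref{heat}), on an interval of length $t_1\le C/(Nr^2)$. The corollary bounds the total length in the $w$-plane by $CNr^2$. Returning to the variable $z$, we obtain
\begin{equation}
\int_0^1\sum_{j:\,|z_j(t)-T_{\tau(t)}(a)|\le r/2}|\dot z_j+\dot\tau\,m_0(a)|\,dt\le CNr^3. \label{tube}
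\end{equation}
For almost every $t$, the sum has at most $CNr^2$ terms.

\textbf{Step 2: summing over the disks.} Put $y_j(t)=T_{\tau(t)}^{-1}(z_j(t))$ and
\[
e_j=\int_{\{t:\,|y_j(t)|\le R+1\}}|\dot z_j+\dot\tau\,m_0(y_j)|\,dt.
\]
Choose at most $Cr^{-2}$ points $a\in\overline D_{R+1}$ so that every point of that disk is within $r/4$ of one of them. If $|y_j-a|\le r/4$, then $|z_j-T_\tau(a)|\le r/2$ and $|m_0(y_j)-m_0(a)|\le Lr$. Summing (\ref{tube}) over $a$, and using the bound on the number of terms, gives
\begin{equation}
\sum_je_j\le CNr. \label{sumE}
\end{equation}

\textbf{Step 3: following one root.} The curve $y_j$ is absolutely continuous, and $z_j=y_j-\tau m_0(y_j)$. For almost every $t$, therefore,
\[
|\dot z_j+\dot\tau\,m_0(y_j)|=\Big|\dot y_j-\tau\frac d{dt}m_0(y_j)\Big|\ge(1-\beta)|\dot y_j|.
\]
Suppose that $|z_j(0)|\le R$ and $e_j<1-\beta$. Then $y_j$ starts at $z_j(0)$ and travels a distance less than $1$ inside $\overline D_{R+1}$, so it never leaves that disk. It follows that $|y_j(t)-z_j(0)|\le e_j/(1-\beta)$ for all $t$, and hence
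\[
\mathcal D_j\le e_j+\frac{Le_j}{1-\beta}\int_0^1|\dot\tau|\,dt\le Ce_j.
\]
If instead $e_j\ge1-\beta$, then $1\le Ce_j$. Thus $\min(1,\mathcal D_j)\le Ce_j$ whenever $|z_j(0)|\le R$, and (\ref{sumE}) completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{main.thm}}

It remains to pass from weak convergence to Definition \ref{close.def}. A few roots may be very large, so we first normalize the polynomials, much as in \cite{Vu,HV}.

\begin{lemma}\label{weak.lem}
Let $p^N$ and $\mu_0$ be as in Theorem \ref{main.thm}. After each $p^N$ is multiplied by a suitable nonzero constant, the following holds. For every $\rho>0$ and every compact set $E$, the function $u^N=\frac1N\log|p^N|^2$ is $\rho$-close to $S_0$ on $E$ for all large $N$.
\end{lemma}

\begin{proof}
Let $\mu^N$ be the root distribution of $p^N$, and choose $R_0$ with $\operatorname{supp}\mu_0\subset D_{R_0}$. Normalize $p^N$ so that
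\[
u^N(z)=\int\log\frac{|z-w|^2}{\max(1,|w|/R_0)^2}\,d\mu^N(w).
\]
The mean of $u^N$ over the circle with center $z$ and radius $\delta$ is obtained by replacing $|z-w|$ with $\max(|z-w|,\delta)$. The new integrand is bounded and continuous in $w$, and is Lipschitz in $z$ with constant $2/\delta$. So, for each fixed $\delta$, the circle means of $u^N-S_0$ tend to zero locally uniformly in $z$. Taking $\delta=\rho$ gives Point 2 of Definition \ref{close.def}.

For Point 1, note that $u^N$ is at most its circle mean, while the circle mean of $S_0$ is at most $S_0+L\delta^2$. Taking $L\delta^2<\rho^2$, we get $u^N\le S_0+\rho^2$ on $\overline D_{R_0}$ for large $N$. Outside the support of $\mu_0$, the function $u^N-S_0$ is subharmonic and has a finite limit at infinity. The maximum principle extends the inequality to all of $\C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main.thm}]
Suppose first that $|\tau(1)|<1/L$. Only $o(N)$ of the initial roots lie outside $D_{R_0}$. Lemma \ref{weak.lem} and Theorem \ref{rate.thm}, with $R=R_0$, therefore give
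\[
\limsup_{N\to\infty}\frac1N\sum_j\min(1,\mathcal D_j)\le C\rho
\]
for every $\rho>0$, as required.

If $|\tau(1)|=1/L$, remove from the path a final segment of small length $\delta$. The first case applies to the shortened path. By Theorem \ref{length.thm}, applied to the polynomial at the start of the removed segment, that segment contributes at most $C\sqrt\delta+\delta\|m_0\|_\infty$ to the average of the $\mathcal D_j$. We let $N\to\infty$ and then $\delta\to0$.
\end{proof}

\section{The multiplicative case\label{mult.sec}}

The multiplicative heat flow of \cite[Section 6]{HH} takes a polynomial $p$ of degree $N$ to
\[
q_\tau=\exp\left\{-\frac\tau{2N}\left(z^2\frac{d^2}{dz^2}-(N-2)z\frac d{dz}-N\right)\right\}p.
\]
Here Hall and Ho expect the logarithms of the roots to move along straight lines. The relevant velocity field is
\[
\tilde m_0(w)=e^wm_0(e^w)-\tfrac12.
\]
If $\mu_0$ is compactly supported and $m_0$ is Lipschitz, then $\tilde m_0$ is bounded and Lipschitz on $\C$, because $m_0(z)=O(1/|z|)$ and $m_0'(z)=O(1/|z|^2)$ near infinity. Let $\tilde L$ be a Lipschitz constant for $\tilde m_0$.

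\begin{theorem}\label{mult.thm}
Let $p^N$ be polynomials of degree $N$ with a compactly supported limiting root distribution $\mu_0$ whose Cauchy transform is Lipschitz. Fix a time path in the disk $|\tau|<1/\tilde L$, and let $z_1(t),\ldots,z_N(t)$ be any continuous listing of the roots of $q^N_{\tau(t)}$. Put
\[
\tilde T_\tau(z)=z\exp\left\{\tau\left(zm_0(z)-\tfrac12\right)\right\}.
\]
Then, for each $\varepsilon>0$, all but $o(N)$ of the roots satisfy
\[
\max_{0\le t\le1}\big|z_j(t)-\tilde T_{\tau(t)}(z_j(0))\big|\le\varepsilon.
\]
In particular, $q^N_\tau$ has the limiting root distribution $(\tilde T_\tau)_*\mu_0$ for $|\tau|<1/\tilde L$.
\end{theorem}

The map $\tilde T_\tau$ is the transport map in the form given in \cite[Conjecture 6.1]{HH}.

\begin{proof}
Normalize $p^N$ as in Lemma \ref{weak.lem}, and let $F_0(w)=e^{-Nw/2}p^N(e^w)$. The operator in parentheses in the definition of $q_\tau$ multiplies $z^k$ by
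\[
k^2-(N-1)k-N=(k-N/2)^2+k-N^2/4-N.
\]
Comparing coefficients, we find
\[
F_{-\tau}(w)=c_N(\tau)\,e^{-Nw/2}\,q^N_\tau\big(e^{w+\tau/(2N)}\big),\qquad c_N(\tau)\ne0.
\]
The multiplicity of $0$ as a root of $q^N_\tau$ does not depend on $\tau$, so nonzero roots stay nonzero. Each of them can be written as
\begin{equation}
z_j(t)=\exp\left(w_j(t)+\frac{\tau(t)}{2N}\right),\qquad|\Im w_j(0)|\le\pi, \label{lift}
\end{equation}
where $w_j(t)$ is an absolutely continuous curve of zeros of $F_{-\tau(t)}$. These curves are distinct for all but finitely many $t$.

Let $\tilde S_0(w)=S_0(e^w)-\Re w$. Then $\partial_w\tilde S_0=\tilde m_0$, and
\[
\frac1N\log|F_0(w)|^2-\tilde S_0(w)=(u^N-S_0)(e^w).
\]
Fix $R$ and $\rho$. For $|a|\le R+1$, the image of $D(a,\rho)$ under the exponential map contains a disk about $e^a$ whose radius depends only on $R$ and $\rho$. By Lemma \ref{weak.lem}, the function $\frac1N\log|F_0|^2$ is therefore $\rho$-close to $\tilde S_0$ on $\overline D_{R+1}$ for large $N$.

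We now apply Proposition \ref{general.prop} to $\tilde S_0$ and the path $-\tau(t)$, and we let $N\to\infty$ and then $\rho\to0$. For each $\delta>0$, we find that all but $o(N)$ of the curves with $|w_j(0)|\le R$ satisfy
\[
\max_{0\le t\le1}\big|w_j(t)-w_j(0)-\tau(t)\tilde m_0(w_j(0))\big|\le\delta.
\]
If $\delta$ is small in terms of $R$ and $\varepsilon$, then (\ref{lift}) gives the required estimate for these roots. Finally, $\mu_0$ has compact support and no atom at $0$. So the limiting upper proportion of indices with $z_j(0)=0$ or $|w_j(0)|>R$ tends to zero as $R\to\infty$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Assiotis} T. Assiotis, \emph{On the heat flow conjecture for random matrices}, arXiv:2608.05185 (2026).

\bibitem{Chandler} J. Chandler, \emph{The additive Hall--Ho conjecture and deterministic limits for polynomial zeros}, Hexagon preprint 2612.02246v1 (2026).

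\bibitem{CL} M. G. Crandall and P.-L. Lions, \emph{Viscosity solutions of Hamilton--Jacobi equations}, Trans. Amer. Math. Soc. \textbf{277} (1983), 1--42.

\bibitem{HH} B. C. Hall and C.-W. Ho, \emph{The heat flow conjecture for polynomials and random matrices}, Lett. Math. Phys. \textbf{115} (2025), Paper No. 60; arXiv:2202.09660.

\bibitem{HHJK1} B. C. Hall, C.-W. Ho, J. Jalowy, and Z. Kabluchko, \emph{The heat flow, GAF, and $SL(2;\mathbb R)$}, Indiana Univ. Math. J.; arXiv:2304.06665.

\bibitem{HHJK2} B. C. Hall, C.-W. Ho, J. Jalowy, and Z. Kabluchko, \emph{Zeros of random polynomials undergoing the heat flow}, Electron. J. Probab. \textbf{30} (2025), Paper No. 159.

\bibitem{HV} B. C. Hall and T. Vu, \emph{Heat flow on polynomials: A proof of the heat flow conjecture and universality}, arXiv:2612.39626 (2026).

\bibitem{Jalowy} J. Jalowy, \emph{Heat flow and repeated differentiation of polynomials with i.i.d. roots}, arXiv:2609.24867 (2026).

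\bibitem{Kruzhkov} S. N. Kruzhkov, \emph{First order quasilinear equations in several independent variables}, Math. USSR-Sb. \textbf{10} (1970), 217--243.

\bibitem{PR} A. Parusi\'nski and A. Rainer, \emph{Optimal Sobolev regularity of roots of polynomials}, Ann. Sci. \'Ec. Norm. Sup\'er. (4) \textbf{51} (2018), 1343--1387.

\bibitem{PS} P. Pol\'a\v cik and V. \v Sver\'ak, \emph{Zeros of complex caloric functions and singularities of complex viscous Burgers equation}, J. Reine Angew. Math. \textbf{616} (2008), 205--217.

\bibitem{TV} T. Tao and V. Vu, \emph{Random matrices: universality of ESDs and the circular law}, with an appendix by M. Krishnapur, Ann. Probab. \textbf{38} (2010), 2023--2065.

\bibitem{Titchmarsh} E. C. Titchmarsh, \emph{The Theory of the Riemann Zeta-Function}, second edition, revised by D. R. Heath-Brown, Oxford University Press, 1986.

\bibitem{Vu} T. Vu, \emph{Deterministic elliptic universality for polynomial heat flow}, arXiv:2612.38434 (2026).

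\bibitem{Zalcman} L. Zalcman, \emph{A heuristic principle in complex function theory}, Amer. Math. Monthly \textbf{82} (1975), 813--817.

\end{thebibliography}
\end{document}
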